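# A Short Proof of the General Regret Bound of Preconditioned Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

*Yong, Sun and Zhang bound the regret of cone-constrained preconditioned gradient descent by $(\frac{D^2}{2\eta}+\eta)C_T$, where $C_T^2$ is the minimum of a guide function. Existing proofs split the regret into two sums and estimate them separately. In this paper, we obtain the same bound by adding up a single one-round inequality, with no auxiliary lemma. The original argument relies on the preconditioners being increasing, a hypothesis that the printed theorem omits. We keep this hypothesis, and show by a two-dimensional example with linear regret that the statement is false without it. We also give a short proof that it holds automatically for every linear constraint closed under squaring, including the diagonal, block-diagonal and full-matrix constraints.*

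## 1. Introduction

Online gradient descent [13] uses one learning rate in all directions. Duchi *et al.* [4] and McMahan and Streeter [8] replaced it with a matrix built from past gradients. Gupta *et al.* [5] unified such methods in the AdaReg framework, where the matrix solves a penalized optimization problem and is analyzed by the be-the-leader lemma [6]. Yong *et al.* [12] chose the matrix by minimizing a guide function over a cone, and their main theorem bounds the regret in terms of that minimum. Xie *et al.* [10] and Kovalev [7] later identified broad classes of constraints for which the chosen matrices increase with time.

The simplest proofs of this bound that we know are those of [12] and of [5, 10]. Both, however, work in two stages. A mirror descent lemma first splits the regret into a sum of distances and a sum of dual norms, and each sum then needs its own argument.

In this paper we charge each round directly to the increase of one number, the square root of the minimal guide function. The proof consists of two displayed formulas, Eqs. (7) and (8). It gives the same constants as [12], and it covers non-convex cones, non-unique minimizers and singular preconditioners.

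One point about the statement should be made clear. Theorem 1 of [12] rests on Lemma 1 of that paper, which assumes $H_1\preceq\dots\preceq H_T$, but the theorem does not repeat this assumption. **Read without the ordering, the theorem is false** (Proposition 1). We prove it for every cone under the ordering (Theorem 1), and give the bound that remains when the ordering is dropped (Corollary 1). We also prove the ordering for the constraints treated in [7, 10] (Theorem 2).

**Notation system.** We write $A\succeq B$ if $A-B$ is symmetric positive semidefinite (PSD), and $\|x\|_A^2=x^\top Ax$. If $S\succeq0$ is singular and $g$ lies in its range, $S^{-1}g$ is taken with the pseudoinverse, as in [1]. Then $g^\top S^{-1}g=g^\top u$ for every solution $u$ of $Su=g$. If $g$ is outside the range, we set $g^\top S^{-1}g=+\infty$.

## 2. Background

### 2.1. Online Convex Optimization

In round $t$, the learner holds $w_t\in\mathbb R^d$, receives a convex loss $f_t$, and computes a gradient or subgradient $g_t$ of $f_t$ at $w_t$. Let $\hat w$ minimize $\sum_{t\le T}f_t$, and put

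$$x_t=w_t-\hat w,\qquad D=\max_{t\le T}\|x_t\|_2 .$$

By convexity, the regret satisfies

$$R(T)=\sum_{t=1}^T\big(f_t(w_t)-f_t(\hat w)\big)\le\sum_{t=1}^T g_t^\top x_t. \tag{1}$$

All upper bounds below also hold for any other fixed $\hat w$.

### 2.2. Constrained Preconditioned Gradient

Let $\Psi\subseteq\mathbb R^{d\times d}$ be a cone, *i.e.*, a set closed under multiplication by positive scalars. The method of [12] forms the guide function and a minimizer,

$$F_t(S)=\sum_{s=1}^t g_s^\top S^{-1}g_s,\qquad S_t\in\arg\min_{S\in\Psi,\ S\succeq0,\ \mathrm{Tr}(S)\le1}F_t(S), \tag{2}$$

and, with a learning rate $\eta>0$, sets

$$C_t=\sqrt{F_t(S_t)},\qquad H_t=C_tS_t,\qquad w_{t+1}=w_t-\eta H_t^{-1}g_t. \tag{3}$$

As in [12], the method presupposes that the minimum is finite and attained. We set $F_0=0$, $C_0=0$ and $H_0=0$.

Rounds before the first nonzero gradient do not move $w_t$ and add nothing to the right side of Eq. (1), so we discard them. Then $C_t>0$ for $t\ge1$. Scaling $S_t$ up would lower $F_t$, so $\mathrm{Tr}(S_t)=1$, that is,

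$$\mathrm{Tr}(H_t)=C_t. \tag{4}$$

## 3. The Regret Bound for Constrained Preconditioned Gradient

We state the results here and prove them in Section 4.

### 3.1. The General Regret Bound

**Theorem 1** ([12], with the hypothesis of its Lemma 1 made explicit). *Let $\Psi$ be any cone. If $H_1\preceq\dots\preceq H_T$, then*

$$R(T)\le\Big(\frac{D^2}{2\eta}+\eta\Big)C_T=\Big(\frac{D^2}{2\eta}+\eta\Big)\sqrt{\min_{S\in\Psi,\ S\succeq0,\ \mathrm{Tr}(S)\le1}F_T(S)}. \tag{5}$$

The ordering is used only once in the proof, which therefore also gives the following.

**Corollary 1.** *For any cone, with no ordering assumed,*

$$R(T)\le\frac{D^2}{2\eta}\sum_{t=1}^T\lambda_{\max}(H_t-H_{t-1})+\eta C_T. \tag{6}$$

Hence Eq. (5) holds whenever the sum in Eq. (6) is at most $C_T$.

### 3.2. Constraints Closed under Squaring

For the most common constraints, the ordering need not be assumed.

**Theorem 2** (cf. [7, 10]). *Let $\Psi$ be a linear space of symmetric matrices such that $A^2\in\Psi$ for all $A\in\Psi$. Then $H_{t-1}\preceq H_t$ for all $t$, so Eq. (5) holds. It still holds with $D$ replaced by*

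$$D_\Psi=\max_{t\le T}\ \sup\{\|x_t\|_S: S\in\Psi,\ S\succeq0,\ \mathrm{Tr}(S)\le1\}\le D.$$

The symmetric members of any matrix algebra form such a space. Theorem 2 thus covers the scalar, diagonal, layer-wise block-diagonal, one-sided Kronecker ($A\otimes I$) and full-matrix constraints.

### 3.3. A Constraint with Linear Regret

Xie *et al.* [10] showed that the ordering can fail for the two-sided Kronecker-factorized cone. The next result shows that, for a general cone, the regret bound itself can fail.

**Proposition 1.** *There are a cone $\Psi\subseteq\mathbb R^{2\times2}$, a starting point and a sequence of convex losses such that, for $\eta=1$, every $S_t$ is unique and positive definite, and for all $T\ge2$,*

$$R(T)\ge T,\qquad\text{whereas}\qquad\Big(\frac{D^2}{2\eta}+\eta\Big)C_T<70\sqrt T.$$

In this example Eq. (5) fails for all $T\ge4900$, and no constant factor can repair it.

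## 4. Detailed Proofs

**Proof of Theorem 1.** The matrix $S_t$ was feasible in round $t-1$, so $F_{t-1}(S_t)\ge C_{t-1}^2$. Together with $(C_t-C_{t-1})^2\ge0$, this gives

$$g_t^\top H_t^{-1}g_t=\frac{C_t^2-F_{t-1}(S_t)}{C_t}\le\frac{C_t^2-C_{t-1}^2}{C_t}\le2(C_t-C_{t-1}). \tag{7}$$

The matrix $H_t-H_{t-1}$ is PSD, so its eigenvalues are at most its trace $C_t-C_{t-1}$. Expanding $x_{t+1}=x_t-\eta H_t^{-1}g_t$, we get

$$\begin{aligned}2\eta\,g_t^\top x_t+\|x_{t+1}\|_{H_t}^2-\|x_t\|_{H_{t-1}}^2&=x_t^\top(H_t-H_{t-1})x_t+\eta^2g_t^\top H_t^{-1}g_t\\&\le(D^2+2\eta^2)(C_t-C_{t-1}).\end{aligned} \tag{8}$$

Summing over $t$ and using Eq. (1) gives $2\eta R(T)+\|x_{T+1}\|_{H_T}^2\le(D^2+2\eta^2)C_T$, which implies Eq. (5). ∎

**Proof of Corollary 1.** Eq. (7) does not use the ordering, and it shows that $C_t\ge C_{t-1}$. So $H_t-H_{t-1}$ has nonnegative trace, and its largest eigenvalue is nonnegative. In Eq. (8), bound $x_t^\top(H_t-H_{t-1})x_t$ by $D^2\lambda_{\max}(H_t-H_{t-1})$, and sum as before. ∎

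**Proof of Theorem 2.** The space $\Psi$ is closed under the product

$$A\circ B=\tfrac12(AB+BA)=\tfrac12\big((A+B)^2-A^2-B^2\big).$$

For $A,B\in\Psi$, it therefore contains all positive powers of $A$, and also $ABA=2A\circ(A\circ B)-A^2\circ B$.

Fix $t\ge1$ and $Y\in\Psi$. For small $|\epsilon|$, the matrix

$$K=H_t+\epsilon H_tYH_t=H_t^{1/2}\big(I+\epsilon H_t^{1/2}YH_t^{1/2}\big)H_t^{1/2}$$

is a nonzero PSD member of $\Psi$. For $s\le t$, the equation $Ku=g_s$ has the solution

$$u=(I+\epsilon YH_t)^{-1}H_t^{-1}g_s=H_t^{-1}g_s-\epsilon Yg_s+O(\epsilon^2).$$

Since $F_t(H_t)=\mathrm{Tr}(H_t)=C_t$, we obtain

$$F_t\Big(\frac K{\mathrm{Tr}(K)}\Big)=\mathrm{Tr}(K)\,F_t(K)=\big(C_t+\epsilon\,\mathrm{Tr}(YH_t^2)\big)\Big(C_t-\epsilon\sum_{s\le t}g_s^\top Yg_s\Big)+O(\epsilon^2).$$

By Eq. (2), this is smallest at $\epsilon=0$. The linear term must vanish, so

$$\mathrm{Tr}(YH_t^2)=\sum_{s\le t}g_s^\top Yg_s\qquad\text{for all }Y\in\Psi. \tag{9}$$

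Eq. (9) is also true for $t=0$.

Suppose that $\Delta=H_t-H_{t-1}\in\Psi$ has an eigenvalue $\lambda<0$. The orthogonal projector $P$ onto its eigenspace is a polynomial in $\Delta$ without constant term, so $P\in\Psi$. Take $Y=P$ in Eq. (9) at times $t$ and $t-1$, and subtract. Since $H_t^2-H_{t-1}^2=H_t\Delta+\Delta H_t-\Delta^2$, we find

$$0\le g_t^\top Pg_t=2\lambda\,\mathrm{Tr}(PH_t)-\lambda^2\,\mathrm{Tr}(P)<0,$$

a contradiction. Hence $\Delta\succeq0$.

Finally, $\Delta$ is a PSD member of $\Psi$, so $x_t^\top\Delta x_t\le D_\Psi^2\,\mathrm{Tr}(\Delta)$. Thus Eq. (8) holds with $D_\Psi$ in place of $D$. ∎

**Proof of Proposition 1.** Let $\Psi$ consist of the positive multiples of $A=\frac13\mathrm{Diag}(2,1)$ and of $B=\frac13\mathrm{Diag}(1,2)$. Take $w_1=(4,-4)$ and $f_t(w)=|a_t^\top w|$, where

$$a_1=(-\tfrac12,-1),\qquad a_t=(2,1)\ \text{ for even }t,\qquad a_t=(-1,-2)\ \text{ for odd }t\ge3.$$

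For $T\ge2$, the total loss has the unique minimizer $\hat w=0$. We first run Eqs. (2) and (3) with $g_t=a_t$, and then check that these are the true gradients.

The difference

$$F_t(B)-F_t(A)=\tfrac32\sum_{s\le t}\big(a_{s,1}^2-a_{s,2}^2\big)$$

equals $-\frac98$ for odd $t$ and $\frac{27}8$ for even $t$. So $S_t=B$ for odd $t$ and $S_t=A$ for even $t$. It follows that $C_1=\frac32$, $S_1^{-1}a_1=-\frac32(1,1)$, and $S_t^{-1}a_t=(-1)^t(3,3)$ for $t\ge2$. The update is therefore

$$w_{t+1}=w_t+(-1)^{t+1}b_t\,(1,1),\qquad b_1=1,\quad b_t=3/C_t\ \ (t\ge2).$$

Since $C_2^2=\frac{99}8>9$ and $C_t$ is nondecreasing, the $b_t$ are positive and nonincreasing. Their alternating partial sums lie in $[0,1]$, so $w_t=(4+\sigma_t,\,-4+\sigma_t)$ with $\sigma_t\in[0,1]$.

Consequently, $a_1^\top w_1=2$ and $a_t^\top w_t=4+3(-1)^t\sigma_t\ge1$ for $t\ge2$. This confirms that $\nabla f_t(w_t)=a_t$, and it gives $R(T)\ge T$.

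On the other hand, $\|w_t\|_2^2=32+2\sigma_t^2$, so $D^2\le34$. Also $C_T^2\le F_T(A)\le3\sum_{t\le T}\|a_t\|_2^2\le15T$. The right side of Eq. (5) is thus at most $18\sqrt{15T}<70\sqrt T$. ∎

## 5. Comparison with Existing Proofs

**What Is Removed.** The earlier proofs need the following intermediate results, none of which is used above.

- The proof in [12] quotes a mirror descent lemma, whose own proof contains a summation by parts. It then needs a separate bound on $\sum_t g_t^\top H_t^{-1}g_t$, prepared by an auxiliary scalar proposition.
- The proof through AdaReg [5, 10] uses the mirror descent lemma, a summation by parts and the be-the-leader lemma. It must also identify the penalized minimizer with the matrix $C_tS_t$ of Eq. (3). It works with positive definite matrices and a dampening term $\epsilon I$, which has to be removed to reach Eq. (5).
- The ordering is obtained in [5] case by case, from closed forms and the Löwner–Heinz theorem. In [7] it comes from a closed form involving an order-preserving projection onto the constraint.

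Theorem 1 becomes shorter because both terms on the right of the identity in Eq. (8) are bounded by multiples of the same increment $C_t-C_{t-1}$. The two sums never have to be formed. Theorem 2 becomes shorter because the minimization in Eq. (2) never has to be solved. AdaReg remains broader in another direction, since it allows penalties other than the trace.

**What Is Borrowed.** The elementary estimates are classical, and our simplification lies in how they are combined.

- The expansion of a squared distance is Zinkevich's argument [13], and the bound of a PSD increment by its trace appears in [4]. One-round potential proofs are advocated by Bansal and Gupta [3].
- Eq. (7) is the step behind the usual bounds on the sum of dual norms (cf. [4, 12]). It joins the comparison of consecutive minimizers from [6] with the scalar inequality of Auer *et al.* [2].
- Eq. (9) is a form of the known fact that $H_t^2$ is the projection of $\sum_{s\le t}g_sg_s^\top$ onto the constraint [7, 11]. The eigenspace test adapts the textbook proof that the matrix square root is monotone.
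- Proposition 1 is modeled on the counterexample to Adam by Reddi *et al.* [9], where periodic gradients exploit a non-monotone preconditioner. We have not seen a counterexample to Eq. (5) elsewhere.

## 6. Conclusion

We derived the regret bound of Yong, Sun and Zhang from a single one-round inequality, for any cone and with the original constants. The ordering on which the original proof relies cannot be dropped in general, and it is automatic for linear constraints closed under squaring. For the two-sided Kronecker-factorized cone, Eq. (6) always holds and Eq. (5) holds on every ordered run. We do not settle whether Eq. (5) holds on all runs for that cone.
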